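# SYNCHRONIZATION ENERGY: WHAT A GAUSSIAN WATERMARK CARRIES THROUGH AN UNKNOWN LINEAR WARP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A watermark written into the Gaussian latent of a diffusion model can be lost when a geometric edit misaligns that latent. A decoder can search a short list of edits, but the families behind bending and reshuffling are exponentially large. We ask how much payload survives such a family. In our model the edit is a linear contraction $g$ of the latent, chosen from an arbitrary compact family independently of the latent and the key, and it is followed by Gaussian noise that leaves correlation $\rho$. The key is ideal and used once, and computation is unrestricted. Let $\mathcal E(t)$ be the least average of $\det(I-t\,gg'^\top)^{-1}$ over two independent draws from a law on the family. We prove that the best exactly Gaussian watermark carries between $\log\mathcal E(\rho^2/16)$ and $\log\mathcal E(\rho^2)$ nats in one latent, up to additive terms that depend only on the error probability. For a compact group of orthogonal maps, $\mathcal E$ is Molien's series, which counts polynomial invariants. For such groups and small $\rho$, the factor 16 improves to any constant above 2, and 2 is optimal. In the same model, a positive rate survives all injective warps of a grid with a fixed Lipschitz constant, at every $\rho>0$.

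> *"Objectivity means invariance with respect to the group of automorphisms."*—Hermann Weyl, *Symmetry*, 1952

## 1 INTRODUCTION

An initial-noise watermark hides a message in a standard Gaussian vector, and its decoder compares a recovered vector with what the key predicts (Wen et al., 2023; Yang et al., 2024). The paper on ephemeral spherical modulation (ESM; Anonymous, 2027) shows that, under ideal frames, this comparison is governed by the angles between transmitted and recovered blocks. It also finds an edit that defeats every construction it tests. After a crop the angles are close to $90^\circ$. Its authors attribute this to lost synchronization and leave that problem open.

A right angle does not mean that the message is gone. If the edit is one of $J$ known maps, the decoder can try them all at a cost of $\log J$ nats. For elastic warps, however, $\log J$ can exceed everything the latent could carry even when aligned. One can design invariant features for a particular family, but that does not reveal what the best watermark achieves.

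We start from a question about the attacker: how little can two independent edits be made to agree? The attacker does best by spreading the edit over the family so that two draws rarely send the same coordinates to the same places. We measure agreement by a determinant and call its least average the *energy* of the family.

For linear edits chosen independently of the latent, Gaussian residual noise and ideal keys, the energy answers three questions. *How much survives?* The logarithm of the energy, up to a universal factor in the squared correlation (Theorem 2). *What carries the message?* When the edits form a compact group, the energy is the generating function of its polynomial invariants (Theorem 3). *Can bending erase every watermark?* No: injective warps with a fixed Lipschitz constant leave a positive rate at every positive correlation (Corollary 5).

**Contributions.** All are in the model just described, with unrestricted computation.

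1. **A capacity law for arbitrary families.** Upper and lower bounds on the payload of a single latent, given by one function of the family, with no loss that depends on the dimension.
2. **An optimal constant for groups.** At small correlation the two bounds approach a factor of 2 in $\rho^2$, or 3 dB, and neither end can be moved.
3. **Consequences for specific edits.** A positive rate under Lipschitz warps, the rate $\exp(-\Theta(1/\rho^2))$ under dyadic swaps at small $\rho$, and bounds for shuffles and unknown frames.

## 2 RELATED WORK

**Geometric attacks.** Random bending is a classical attack (Petitcolas et al., 1998). The standard responses are invariant transforms (Ó Ruanaidh & Pun, 1998) and exhaustive search (Barni, 2005). For diffusion watermarks, Gesny & Giboulot (2026) list geometric robustness as open, and Yeh et al. (2026) study the lack of invariance of inversion. Jeon et al. (2026) derive capacities for exact-prior watermarks under memoryless Gaussian renderers and regeneration. Classical compound Gaussian channels (Root & Varaiya, 1968) repeat one unknown matrix of fixed size, so the cost of not knowing it vanishes per use. Here the matrix is used once, and that cost is the main term.

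**Detection under unknown alignment.** Averaging over a prior and bounding a second moment is the standard way to prove that a Gaussian signal is undetectable (Ingster & Suslina, 2003; Addario-Berry et al., 2010). Our converse is this argument. Sharp thresholds are known for particular symmetries, including graphs (Wu et al., 2023), shuffled databases (Elimelech & Huleihel, 2023; Jiao et al., 2025) and trees (Ganassali et al., 2024). Generating functions of unlabeled objects appear in several of those second moments. Polynomial invariants also govern orbit recovery at low signal strength (Bandeira et al., 2023). What we add is a test that matches the second moment for every family at once. We know of no earlier result of this generality.

**Tools.** The smoothing step uses Borell's (1982) reverse hypercontractivity. Its use for improving tests comes from Liu, van Handel & Verdú (2020), who applied it to converse theorems. Choosing the prior of least energy follows probabilistic potential theory (Benjamini et al., 1995). The harmonic sum behind Corollary 5 resembles the one in trail detection (Arias-Castro et al., 2008).

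## 3 WATERMARKS UNDER AN UNKNOWN WARP

### 3.1 Codes, warps and the channel

A watermark with $L$ messages consists of a key $K$, a randomized encoder $(m,K)\mapsto X\in\mathbb R^d$ and a decoder $(Y,K)\mapsto\widehat m$. The message $m$ is uniform and independent of $K$. Logarithms are natural, and $\gamma$ denotes standard Gaussian measure in any dimension. We make two assumptions.

**(S1) Exact prior.** For every message, $X\sim N(0,I_d)$ after averaging over the key and the encoder's randomness. The key has unrestricted size and serves one latent, like ESM's ideal frames.

**(S2) Linear warp with Gaussian residual.** Fix $0<\rho<1$ and a nonempty compact set $\mathcal T$ of real $d'\times d$ matrices of operator norm at most one. The decoder receives
$$Y=\rho\,gX+(I-\rho^2gg^\top)^{1/2}Z,\tag{1}$$
where $Z\sim N(0,I_{d'})$ is independent of everything else. The warp $g\in\mathcal T$ is unknown to the encoder and the decoder and does not depend on $(m,K,X)$.

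The noise makes $Y$ standard Gaussian. Crops, permutations and injective resamplings of the latent satisfy $gg^\top=I$, and then $\rho$ plays the role of the cosine of the angle between $Y$ and $gX$. General contractions allow blur and interpolation.

The **payload** $\mathcal C_\varepsilon(\mathcal T,\rho)$ is the largest $\log L$ for which some watermark satisfying (S1) has error probability at most $\varepsilon$ for every $g\in\mathcal T$.

### 3.2 What two warps share

Let $P_{\rho,g}$ be the law of $(X,Y)$ in (1), let $Q=\gamma\otimes\gamma$, and let $f_{\rho,g}=dP_{\rho,g}/dQ$. For $0\le t<1$ define
$$\mathcal K_t(g,g')=\frac1{\det(I-t\,gg'^\top)},\qquad 
\mathcal E(t)=\min_\pi\iint\mathcal K_t(g,g')\,\pi(dg)\,\pi(dg'),$$
where $\pi$ ranges over probability measures on $\mathcal T$.

**Proposition 1 (The energy).** *(i) $\int f_{\rho,g}f_{\rho,g'}\,dQ=\mathcal K_{\rho^2}(g,g')$. (ii) The minimum is attained, $\mathcal E$ is nondecreasing, and every minimizer $\pi$ satisfies*
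$$\int\mathcal K_t(g,g')\,\pi(dg')\ge\mathcal E(t)\qquad\text{for every }g\in\mathcal T.\tag{2}$$
*(iii) If $\mathcal T$ is a compact subgroup $G$ of $O(d)$, Haar measure is a minimizer and $\mathcal E$ is Molien's series*
$$M(t)=\int_G\frac{dg}{\det(I-tg)}=\sum_{\ell\ge0}n_\ell\,t^\ell,$$
*where $n_\ell$ is the dimension of the space of $G$-invariant homogeneous polynomials of degree $\ell$.*

These facts are standard. All proofs are in Appendix A.

## 4 WHAT THE DECODER CAN READ

### 4.1 The energy law

**Theorem 2 (Energy law).** *Assume (S1)–(S2). For all $0<\varepsilon<1$ and $0<\delta\le1$,*
$$\log\mathcal E\!\left(\frac{\rho^2}{(2+\rho+\delta)^2}\right)-\frac5\delta\log\frac2\varepsilon
\;\le\;\mathcal C_\varepsilon(\mathcal T,\rho)\;\le\;
\log\mathcal E(\rho^2)+2\log\frac1{1-\varepsilon}.$$
*In particular, $\mathcal C_\varepsilon\ge\log\mathcal E(\rho^2/16)-5\log(2/\varepsilon)$.*

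The content is the lower bound. A large second moment usually proves nothing, because it may come from rare events on which the likelihood ratio $F$ is enormous. Our decoder therefore does not use $F$ as its score. It adds noise to both the candidate codeword and the recovered latent, and averages $F^2$ over that noise.

For a wrong codeword this score has mean $\mathcal E$. For the right codeword and any fixed warp, the data are jointly Gaussian. Reverse hypercontractivity and (2) then make the score at least of order $\mathcal E^2$ with high probability. The ratio leaves room for about $\mathcal E$ messages, and the decoder never estimates $g$.

### 4.2 Groups and their invariants

In the ESM paper, invariants of the key's group determine what the latent reveals. When the attacker holds the group, its invariants determine what the latent can carry.

**Theorem 3 (Molien law).** *Assume (S1)–(S2), with $\mathcal T=G$ a compact subgroup of $O(d)$. For $0<\varepsilon,\eta<1$ and $\rho'=(1-\eta)\rho$,*
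$$\log M\!\left(\frac{\rho'^2}{2(1+2\rho')^2}\right)-\frac2\eta\log\frac2\varepsilon
\;\le\;\mathcal C_\varepsilon(G,\rho)\;\le\;\log M(\rho^2)+2\log\frac1{1-\varepsilon}.$$
*The lower bound remains valid if $g$ may depend on the message, the key and the latent.*

As $\rho,\eta\to0$, the argument on the left is $(1-o(1))\rho^2/2$. The improvement over Theorem 2 comes from adding almost no noise to the codeword. This is possible because squared invariants, weighted as in $M$, form a density close to the prior in relative entropy (Lemma 9).

**Proposition 4 (The factor 2 is optimal).** *Assume (S1)–(S2). (i) For the trivial group,*
$$(1-\varepsilon)\,\mathcal C_\varepsilon\le-\tfrac d2\log(1-\rho^2)+\log2,$$
*and the main term equals $(1+O(\rho^2))\log M(\rho^2/2)$ as $\rho\to0$. (ii) For all fixed $\kappa,\rho,\varepsilon\in(0,1)$, the ratio $\mathcal C_\varepsilon/(1+\log M(\kappa\rho^2))$ is unbounded over finite permutation groups.*

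## 5 FAMILIES OF EDITS

### 5.1 Elastic warps

For an integer $\Lambda\ge1$, let $\mathcal W_{n,\Lambda}$ consist of the resamplings $(g_\varphi x)_p=x_{\varphi(p)}$, where $\varphi:[n]^2\to[\Lambda n]^2$ is injective and $|\varphi(p)-\varphi(p')|_\infty\le\Lambda|p-p'|_\infty$. This family includes crops, subsampling and bending.

**Corollary 5 (Bending leaves a positive rate).** *Under (S1)–(S2), there is an absolute constant $C$ such that, for all $\Lambda$, $\rho$ and $\varepsilon$,*
$$\liminf_{n\to\infty}\frac{\mathcal C_\varepsilon(\mathcal W_{n,\Lambda},\rho)}{n^2}\ge\exp(-C\Lambda^2/\rho^2).$$

For $\Lambda\ge3$ the family contains the $4^{n^2}$ maps $p\mapsto2p+e(p)$ with $e(p)\in\{0,1\}^2$. Subtracting $\log J$ from the aligned capacity therefore guarantees no positive rate for any $\rho^2\le15/16$.

### 5.2 Frames, shuffles and swaps

**Corollary 6 (Three groups).** *Assume (S1)–(S2) and fix $\varepsilon$.*

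*(a) Suppose one unknown element of $O(k)$ rotates all of $N\le k$ blocks. For $\rho\le1/2$, the payload is $\Theta(N^2\rho^4)$, up to an additive $O_\varepsilon(1)$.*

*(b) Suppose $n$ sites with $c$ channels each are permuted arbitrarily. Then, for every $n$,*
$$\mathcal C_\varepsilon\le\sum_{j\ge1}\frac{(1-\rho^{2j})^{-c}-1}{j}+2\log\frac1{1-\varepsilon}.$$

*(c) Suppose $n=2^j$ scalar sites are the leaves of a complete binary tree, and the two subtrees below any node may be swapped. For $\rho\le1/2$, the lower and upper limits of $\mathcal C_\varepsilon/n$ are both $\exp(-\Theta(1/\rho^2))$.*

In (a) the message travels in the Gram matrix, the statistic that a shared frame exposes in the ESM paper. The second moment in (b) is known from work on shuffled databases. With four channels and $\rho=\cos47^\circ$, close to that paper's median JPEG50 angle, (b) allows fewer than 20 bits at error $1/2$, at any resolution.

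## 6 DISCUSSION AND CONCLUSION

For linear edits with Gaussian residual noise, the cost of synchronization is set by how much two edits must agree. The number of edits can be a very poor guide. The energy converts a question about all encoders and decoders into a quadratic minimization over the family, and for groups into a count of invariants.

**Limitations.**

- The bounds match up to a factor in $\rho^2$. This need not be a constant factor in payload, particularly near a threshold or as $\rho\to1$. For general families at small $\rho$, the best factor lies between 2 and 4, and we do not determine it.
- Corollary 5 has no matching upper bound here, and its rate is far too small for practical use.
- The decoder is not efficient, and the key is ideal.
- A real pipeline need not turn an image warp into a linear map of the latent. We report no experiments.
- Unlike ESM's angular law, our results use a noise model, and some such restriction is needed. For fixed $c$ and large $n$, convergence of the empirical measure lets a shuffle followed by an adversarial change of vanishing angle send almost every latent to one fixed array.

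## REFERENCES

L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On Combinatorial Testing Problems. Annals of Statistics, 38, 2010.

Anonymous. Ephemeral Spherical Modulation: Watermarking Where the Diffusion Channel Cannot Look. Under review, ICLR, 2027.

E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a Trail of Evidence in a Maze. Annals of Statistics, 36, 2008.

A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. Wein. Estimation under Group Actions: Recovering Orbits from Invariants. Applied and Computational Harmonic Analysis, 66, 2023.

M. Barni. Effectiveness of Exhaustive Search and Template Matching against Watermark Desynchronization. IEEE Signal Processing Letters, 12, 2005.

I. Benjamini, R. Pemantle, and Y. Peres. Martin Capacity for Markov Chains. Annals of Probability, 23, 1995.

C. Borell. Positivity Improving Operators and Hypercontractivity. Mathematische Zeitschrift, 180, 1982.

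D. Elimelech and W. Huleihel. Phase Transitions in the Detection of Correlated Databases. ICML, 2023.

L. Ganassali, L. Massoulié, and G. Semerjian. Statistical Limits of Correlation Detection in Trees. Annals of Applied Probability, 34, 2024.

E. Gesny and E. Giboulot. Secure Seed-Based Multi-bit Watermarking for Diffusion Models from First Principles. arXiv:2605.06153, 2026.

Yu. Ingster and I. Suslina. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer, 2003.

J. Jeon, M. Lee, and S. H. Lim. On the Information-Theoretic Limits of Latent-Space Watermarking Through Pretrained Generators. arXiv:2609.24377, 2026.

S. Jiao, Y. Wu, and J. Xu. The Broken Sample Problem Revisited. Preprint, 2025.

J. Liu, R. van Handel, and S. Verdú. Second-Order Converses via Reverse Hypercontractivity. Mathematical Statistics and Learning, 2, 2020.

J. Ó Ruanaidh and T. Pun. Rotation, Scale and Translation Invariant Spread Spectrum Digital Image Watermarking. Signal Processing, 66, 1998.

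F. Petitcolas, R. Anderson, and M. Kuhn. Attacks on Copyright Marking Systems. Information Hiding, 1998.

W. Root and P. Varaiya. Capacity of Classes of Gaussian Channels. SIAM Journal on Applied Mathematics, 16, 1968.

Y. Wen, J. Kirchenbauer, J. Geiping, and T. Goldstein. Tree-Ring Watermarks. arXiv:2305.20030, 2023.

H. Weyl. The Classical Groups. Princeton University Press, 1939.

Y. Wu, J. Xu, and S. H. Yu. Testing Correlation of Unlabeled Random Graphs. Annals of Applied Probability, 33, 2023.

Z. Yang, K. Zeng, K. Chen, H. Fang, W. Zhang, and N. Yu. Gaussian Shading. CVPR, 2024.

C.-H. Yeh, K. Yu, C.-C. Tsai, and C.-S. Lu. On the Intrinsic Limited Robustness of Latent-Based Watermarking. arXiv:2610.08178, 2026.

## A PROOFS

### A.1 Proof of Proposition 1

(i) Put $e_v(y)=\exp(\langle v,y\rangle-|v|^2/2)$. By (1), $\mathbb E[e_v(Y)\mid X]=e_{\rho g^\top v}(X)$. Compare degrees in $v$ and identify the $\ell$-th Hermite chaos with symmetric $\ell$-tensors. The operator with kernel $f_{\rho,g}$ then acts on that chaos as $\mathrm{Sym}^\ell(\rho g^\top)$. The Hilbert–Schmidt inner product of two such operators is
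$$\sum_{\ell\ge0}\rho^{2\ell}\operatorname{tr}\mathrm{Sym}^\ell(gg'^\top)=\det(I-\rho^2gg'^\top)^{-1}.$$

(ii) Each coefficient of this series is a positive semidefinite kernel, so the energy of every $\pi$ is nondecreasing in $t$. The kernel $\mathcal K_t$ is continuous and symmetric, so a minimizer $\pi$ exists by weak compactness. The right derivative at $s=0$ of the energy of $(1-s)\pi+s\delta_g$ is nonnegative, which is (2).

(iii) For Haar measure $\lambda$, the potential $\int\mathcal K_t(g,g')\lambda(dg')$ equals $M(t)$ for all $g\in G$. Hence the energy of $\pi$ is $M(t)$ plus the nonnegative energy of $\pi-\lambda$. Finally, $\int\mathrm{Sym}^\ell(g)\,dg$ is the projection onto invariants and has trace $n_\ell$. □

### A.2 Smoothing and coding

Let $T_\theta F(u)=\mathbb E\,F(\theta u+\sqrt{1-\theta^2}\,Z)$. This operator preserves integrals against $\gamma$ and commutes with orthogonal maps. For a positive random variable write $\|W\|_p=(\mathbb EW^p)^{1/p}$ and $\|W\|_0=\exp\mathbb E\log W$.

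Borell's (1982) theorem states that, under $\gamma$, $\|T_\lambda F\|_q\ge\|F\|_p$ whenever $F>0$, $q<p<1$ and $\lambda^2\le(1-p)/(1-q)$.

**Lemma 7 (Smoothing).** *Let $U$ be Gaussian with any mean and covariance $0\prec\Sigma\preceq sI$. Put $U'=\theta U+\sqrt{1-\theta^2}Z$ and $\beta=\theta^2s/(1-\theta^2)$. If $F>0$, $q<p<1$ and $\frac\beta{1+\beta}\le\frac{1-p}{1-q}$, then*
$$\|T_\theta F(U)\|_q\ge\|F(U')\|_p.$$

*Proof.* Diagonalize $\Sigma$ and standardize the coordinates of $U$ and $U'$. The coordinate pairs are independent, with squared correlations at most $\lambda^2=\beta/(1+\beta)$. In these coordinates, conditional expectation given $U$ equals $T_\lambda S$ for a Markov operator $S$ that preserves $\gamma$. Jensen's inequality gives $\|SF\|_p\ge\|F\|_p$ for $p<1$. Now apply Borell's theorem. □

The covariance of $P_{\rho,g}$ is at most $(1+\rho)I$. Applying this noise to both $X$ and $Y$ turns $P_{\rho,g}$ into $P_{\theta^2\rho,g}$.

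**Lemma 8 (Coding).** *Suppose that $A,a>0$, $h>0$, $\int h\,dQ=1$, and $\int h^{-a}\,dP_{\rho,g}\le A^{-a}$ for all $g\in\mathcal T$. Then*
$$\mathcal C_\varepsilon\ge\log A-(1+1/a)\log(2/\varepsilon).$$

*Proof.* Let the key be $L$ independent standard Gaussian vectors $X^{(1)},\dots,X^{(L)}$, and transmit $X^{(m)}$. Then (S1) holds. Decode by maximizing $h(X^{(i)},Y)$.

Put $A'=A(\varepsilon/2)^{1/a}$. By Markov's inequality, the true score is at most $A'$ with probability at most $\varepsilon/2$. Each wrong pair $(X^{(i)},Y)$ has law $Q$, so some wrong score exceeds $A'$ with probability at most $(L-1)/A'$. Take $L=\lceil\varepsilon A'/2\rceil$. □

### A.3 Proof of Theorem 2

*Upper bound.* Draw $g$ independently from a minimizer $\pi$ for $\mathcal E(\rho^2)$, and let $F=\int f_{\rho,g}\,\pi(dg)$. The law of $(m,K,X,Y)$ has density $F(X,Y)$ with respect to $\mathcal L(m,K,X)\otimes\gamma$.

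Under that reference law, $m$ is independent of $(K,Y)$, so decoding succeeds with probability $1/L$. By (S1) and Proposition 1(i), $F^2$ has mean $\mathcal E(\rho^2)$ under the same law. Cauchy–Schwarz gives $(1-\varepsilon)^2\le\mathcal E(\rho^2)/L$.

*Lower bound.* Put $\theta^2=1/(2+\rho+\delta)$, $r=\theta^2\rho$ and $A=\mathcal E(r^2)$. Let $\pi$ be a minimizer for $A$, and define
$$F=\int f_{r,g}\,\pi(dg),\qquad h=T_\theta(F^2)/A.$$
Proposition 1 gives $\int h\,dQ=1$ and $\int F\,dP_{r,g}\ge A$ for every $g\in\mathcal T$.

Apply Lemma 7 to $F^2$ with $U\sim P_{\rho,g}$, $p=1/2$ and $q=-\delta/4$. Here $\beta=(1+\rho)/(1+\rho+\delta)$, so
$$\frac\beta{1+\beta}=\frac1{2+\delta/(1+\rho)}\le\frac1{2+\delta/2}=\frac{1-p}{1-q}.$$
Therefore
$$\|h(U)\|_{-\delta/4}\ge\frac1A\Big(\int F\,dP_{r,g}\Big)^2\ge A.$$
Lemma 8 applies with $1+1/a=1+4/\delta\le5/\delta$. The last claim follows from $\delta=1$ and the monotonicity of $\mathcal E$. □

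### A.4 Squared invariants are close to the prior

Fix a compact group $G\subset O(d)$. In each Hermite chaos choose a real orthonormal basis of the invariant functions. Call the resulting functions $\phi_a$, with degrees $\ell_a$. There are $n_\ell$ of degree $\ell$. By A.1,
$$f_r(x,y):=\int_Gf_{r,g}(x,y)\,dg=\sum_ar^{\ell_a}\phi_a(x)\phi_a(y).$$
Put $D_t(x)=\sum_at^{\ell_a}\phi_a(x)^2$. Then $\int f_r(x,y)^2\gamma(dy)=D_{r^2}(x)$ and $\int D_t\,d\gamma=M(t)$.

**Lemma 9.** *For $0<\tau<1$, let $\nu=D_\tau\gamma/M(\tau)$, $p_\ell=n_\ell\tau^\ell/M(\tau)$, $\bar\ell=\sum_\ell\ell p_\ell$ and $b=\tau/(1-\tau)$. Then $D_{\rm KL}(\nu\|\gamma)\le4b\bar\ell$.*

*Proof.* For $n_\ell>0$, let $q_\ell=n_\ell^{-1}\sum_{\ell_a=\ell}\phi_a^2$, so that $\nu=\sum_\ell p_\ell q_\ell\gamma$. With $X\sim\gamma$, define positive semidefinite operators on symmetric $j$-tensors by
$$A_{\ell,j}=\frac1{n_\ell\,j!}\sum_{\ell_a=\ell}\mathbb E\big[\nabla^j\phi_a(X)\otimes\nabla^j\phi_a(X)\big].$$
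Since $\mathbb E|\nabla^j\phi_a|^2=\ell(\ell-1)\cdots(\ell-j+1)$, we have $\operatorname{tr}A_{\ell,j}=\binom\ell j$. Derivatives of different orders lie in different chaoses, so Taylor's formula gives
$$\frac1{n_\ell}\sum_{\ell_a=\ell}\mathbb E\,\phi_a(X+u)\phi_a(X+v)=\sum_j\frac{\langle v^{\otimes j},A_{\ell,j}u^{\otimes j}\rangle}{j!}.\tag{3}$$

*Step 1: a second-moment bound.* If a polynomial $q$ satisfies $\mathbb E\,q(X+u)=\sum_i\langle S_i,u^{\otimes i}\rangle$ with $S_i$ symmetric, then $\int q^2d\gamma=\sum_ii!\,|S_i|^2$. Use (3) with $u=v$. Symmetrizing a tensor does not increase its norm, so
$$\int q_\ell^2\,d\gamma\le\sum_j\binom{2j}j\|A_{\ell,j}\|_{\rm HS}^2\le\sum_j4^j\binom\ell j\|A_{\ell,j}\|_{\rm op}.\tag{4}$$

*Step 2: the operator norms.* For a polynomial $\phi$ put $\widehat\phi(z)=\mathbb E\,\phi(X+z)$. This is the Segal–Bargmann transform, which sends Hermite polynomials to monomials. Let $\xi$ be a standard complex Gaussian vector, with $\mathbb E|\xi_i|^2=1$. With bilinear pairings,
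$$\mathbb E\,\phi(X+u)\phi(X+v)=\mathbb E\,\widehat\phi(\xi+u)\widehat\phi(\bar\xi+v),\qquad
\sum_a\tau^{\ell_a}\widehat\phi_a(z)\widehat\phi_a(\zeta)=\int_Ge^{\tau\langle gz,\zeta\rangle}dg.$$
The series is dominated by $e^{\tau(|z|^2+|\zeta|^2)/2}$, so it may be integrated term by term. The complex Gaussian integral gives
$$\mathbb E\,e^{\tau\langle g(\xi+u),\bar\xi+v\rangle}=\frac{e^{\langle v,B_gu\rangle}}{\det(I-\tau g)},\qquad B_g=\tau g(I-\tau g)^{-1}.$$
Multiply (3) by $p_\ell$, sum over $\ell$, and compare terms of degree $j$ in $u$. On symmetric tensors this gives
$$\sum_\ell p_\ell A_{\ell,j}=\int_GB_g^{\otimes j}\,\frac{dg}{M(\tau)\det(I-\tau g)}.$$
Because $g$ is real and orthogonal, the determinant is positive and $\|B_g\|_{\rm op}\le b$. The right side is thus an average of operators of norm at most $b^j$. Every term on the left is positive semidefinite, so $\|A_{\ell,j}\|_{\rm op}\le b^j/p_\ell$.

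*Step 3: entropy.* By (4), $\int q_\ell^2\,d\gamma\le(1+4b)^\ell/p_\ell$. Convexity of relative entropy and Jensen's inequality give
$$D_{\rm KL}(\nu\|\gamma)\le\sum_\ell p_\ell\log\int q_\ell^2\,d\gamma\le4b\bar\ell+H(p).$$
A law on the nonnegative integers with mean $\bar\ell$ has entropy $H(p)\le1+\log(1+\bar\ell)$.

Apply this bound to $G^k$ acting on $\mathbb R^{dk}$. Then $\nu$ becomes $\nu^{\otimes k}$ and $\bar\ell$ becomes $k\bar\ell$. Dividing by $k$ and letting $k\to\infty$ removes the entropy term. □

### A.5 Proof of Theorem 3

The upper bound is part of Theorem 2. For the lower bound, write $P_\rho=P_{\rho,I}$, and let $\mathcal I(\rho)$ be the mutual information of $X$ and $Y$ when $g$ is Haar distributed.

A function that is $G$-invariant in $y$ has the same law under every $P_{\rho,g}$. Hence $\mathcal I(\rho)=\int\log f_\rho\,dP_\rho$. By the variational formula for relative entropy,
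$$\mathcal I(\rho)\ge\int\log h\,dP_\rho\quad\text{for every such }h>0\text{ with }\int h\,dQ=1.\tag{5}$$

*Step 1: noise on the recovered latent only.* Fix $0<\rho_1<1$. Put $\theta^2=1/(2-\rho_1^2)$ and $r=\theta\rho_1$, and define
$$h_1(x,y)=\frac{T_\theta\big(f_r(x,\cdot)^2\big)(y)}{D_{r^2}(x)}.$$
This function is invariant in $y$, and $\int h_1\,dQ=1$.

Fix $x$ and let $Y\sim N(\rho_1x,(1-\rho_1^2)I)$. In Lemma 7 we have $\beta=1$, and the noisy copy is $Y'\sim N(rx,(1-r^2)I)$. By invariance, $\mathbb Ef_r(x,Y')=\int f_r(x,y)^2\gamma(dy)=D_{r^2}(x)$. Taking $p=1/2$ and $q=0$ gives
$$\mathbb E\log h_1(x,Y)\ge2\log D_{r^2}(x)-\log D_{r^2}(x)=\log D_{r^2}(x).\tag{6}$$

*Step 2: a little noise on both latents.* Set $\vartheta^2=1/(1+\rho)$ and $\rho_1=\vartheta^2\rho$ in Step 1. Then
$$r^2=\frac{\rho^2}{2+4\rho+\rho^2}.$$
Put $\tau=\rho^2/(2(1+2\rho)^2)$, and let $\nu,\bar\ell,b$ be as in Lemma 9. Let $P'$ be $P_{\rho_1}$ with its first marginal replaced by $\nu$ and the same conditional law of $Y$. Then $D_{\rm KL}(P'\|P_{\rho_1})=D_{\rm KL}(\nu\|\gamma)$.

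Apply (5) to $T_\vartheta h_1$, with $T_\vartheta$ acting on both variables. Then use Lemma 7 with $\beta=(1+\rho)/\rho$, $p=1/(1+\beta)$ and $q=0$, followed by the variational formula and (6):
$$\begin{aligned}
\mathcal I(\rho)&\ge(1+\beta)\log\int h_1^{1/(1+\beta)}dP_{\rho_1}\\
&\ge\int\log h_1\,dP'-(1+\beta)D_{\rm KL}(\nu\|\gamma)\\
&\ge\int\log D_{r^2}\,d\nu-(1+\beta)D_{\rm KL}(\nu\|\gamma).
\end{aligned}$$

The ratio $D_{r^2}(x)/D_\tau(x)$ is the mean of $(r^2/\tau)^{\ell_a}$ under weights proportional to $\tau^{\ell_a}\phi_a(x)^2$. Jensen's inequality therefore gives $\int\log(D_{r^2}/D_\tau)\,d\nu\ge\bar\ell\log(r^2/\tau)$. Also $\int\log D_\tau\,d\nu=\log M(\tau)+D_{\rm KL}(\nu\|\gamma)$. With Lemma 9,
$$\mathcal I(\rho)\ge\log M(\tau)+\bar\ell\,\big[\log(r^2/\tau)-4b\beta\big].$$
The bracket is nonnegative, because
$$\log\frac{r^2}\tau\ge1-\frac\tau{r^2}=\frac{4\rho+7\rho^2}{2+8\rho+8\rho^2}\ge\frac{4\rho+4\rho^2}{2+8\rho+7\rho^2}=4b\beta.$$
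We have proved that, for every $0<\rho<1$,
$$\mathcal I(\rho)\ge\log M\!\left(\frac{\rho^2}{2(1+2\rho)^2}\right).\tag{7}$$

*Step 3: a single latent.* Take $h=T_\theta f_{\rho'}$ with $\theta^2=1-\eta$. Apply Lemma 7 with $\beta=(1-\eta)(1+\rho)/\eta$, $p=0$ and $q=-1/\beta$. It gives $\|h\|_{-1/\beta}\ge e^{\mathcal I(\rho')}$ under every $P_{\rho,g}$. Since $1+\beta\le2/\eta$, Lemma 8 yields
$$\mathcal C_\varepsilon\ge\mathcal I(\rho')-\tfrac2\eta\log\tfrac2\varepsilon.\tag{8}$$
Combine this with (7) at $\rho'$.

Finally, this decoder is unchanged when $Y$ is replaced by $g^\top Y=\rho X+\sqrt{1-\rho^2}\,g^\top Z$. The vector $g^\top Z$ is standard Gaussian and independent of $(m,K,X)$ even when $g$ depends on them. This proves the last assertion. □

### A.6 Proof of Proposition 4

(i) Use Fano's inequality with $I(m;Y\mid K)\le I(X;Y)=-\frac d2\log(1-\rho^2)$. For the trivial group, $M(t)=(1-t)^{-d}$.

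(ii) Let $S_n$ permute $n$ sites with $c$ channels. Its invariants have a basis indexed by multisets of at most $n$ nonzero exponent vectors $\alpha\in\mathbb N^c$. Hence
$$\log M(t)\le\sum_{\alpha\ne0}\log\frac1{1-t^{|\alpha|}}=\sum_{j\ge1}\frac{(1-t^j)^{-c}-1}j\le(1-t)^{-c-1}.\tag{9}$$

Choose $\eta$ so that $\rho'^2>\kappa\rho^2$. For normalized Hermite polynomials $H_\alpha$, consider the invariant statistics $n^{-1/2}\sum_iH_\alpha(X_i)$ and $n^{-1/2}\sum_iH_\alpha(Y_i)$ at correlation $\rho'$. Any finite collection of these pairs converges in law to independent Gaussian pairs with correlations $\rho'^{|\alpha|}$. Data processing and lower semicontinuity of mutual information give
$$\liminf_{n\to\infty}\mathcal I(\rho')\ge\tfrac12\sum_{\alpha\ne0}\rho'^{2|\alpha|}=\tfrac12\big[(1-\rho'^2)^{-c}-1\big].$$
Compare (8) with (9) at $t=\kappa\rho^2$, and let $c\to\infty$. □

### A.7 Proof of Corollary 5

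The matrix $g_\varphi g_{\varphi'}^\top$ is a partial permutation matrix. Each of its cycles of length $j$ contributes a factor $(1-t^j)^{-1}\ge1$ to $\mathcal K_t$. Keeping only the fixed points,
$$\mathcal K_t(g_\varphi,g_{\varphi'})\ge(1+t)^{\#\{p:\varphi(p)=\varphi'(p)\}}=\sum_{S\subset[n]^2}t^{|S|}\,\mathbf 1\{\varphi|_S=\varphi'|_S\}.$$
Let $N(S)$ be the number of possible restrictions $\varphi|_S$. Two independent draws from any law agree on $S$ with probability at least $1/N(S)$. Therefore
$$\mathcal E(t)\ge\sum_S t^{|S|}/N(S).\tag{10}$$

Take $t=\rho^2/16$, $k=\lceil\exp(9e\Lambda^2/t)\rceil$ and $R=k^2+1$. Place $\lfloor n/R\rfloor^2$ adjacent square cells of side $R$ in the grid. In each cell, start at the lower left corner and take $k$ steps from $\{1,\dots,k\}^2$. Let $S$ be the set of all points visited, including the corners. Each path stays in its cell, and different choices of steps give different sets.

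Given $\varphi(p)$, there are at most $(3\Lambda|v|_\infty)^2$ possible values of $\varphi(p+v)$. Order the corners so that consecutive ones are at distance $R$. The first corner has at most $(\Lambda n)^2$ possible images. Each later corner has at most $(3\Lambda R)^2$, given the previous one.

Summing over the choices for one step contributes to (10) a factor of at least
$$\sum_{v\in[k]^2}\frac t{(3\Lambda|v|_\infty)^2}\ge\frac t{9\Lambda^2}\sum_{j=1}^k\frac1j\ge e.$$
Each cell therefore contributes at least
$$\frac{t\,e^k}{(3\Lambda R)^2}\ge\frac{e^k}{kR^2}\ge e,$$
where we used $k\ge9\Lambda^2/t$ and $k\ge e^{24}$. Thus
$$\log\mathcal E(t)\ge\lfloor n/R\rfloor^2-2\log(\Lambda n).$$
Since $R^2\le\exp(C\Lambda^2/\rho^2)$ for an absolute constant $C$, Theorem 2 completes the proof. □

### A.8 Proof of Corollary 6

(a) By the fundamental theorems for the orthogonal group (Weyl, 1939), the invariants of $N\le k$ vectors form a polynomial ring in their $N(N+1)/2$ inner products. Thus $M(t)=(1-t^2)^{-N(N+1)/2}$, and Theorem 2 applies.

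(b) Combine (9) with the upper bound of Theorem 2.

(c) The invariants at depth $j+1$ form the symmetric square of those at depth $j$. Hence
$$M_0(t)=\frac1{1-t},\qquad M_{j+1}(t)=\frac{M_j(t)^2+M_j(t^2)}2.$$
Fix $t\le1/4$ and put $x_j=M_j(t)-1$. This sequence increases from $x_0=t/(1-t)$, and $0\le M_j(t^2)-1\le tx_j\le x_j^2$. It follows that
$$x_j+x_j^2/2\le x_{j+1}\le x_j+x_j^2.$$

The right inequality gives $1/x_{j+1}\ge1/x_j-1$, so $M_{j_0}\le2$ for $j_0=\lfloor1/t\rfloor-2$. The left gives $1/x_{j+1}\le1/x_j-1/5$ while $x_j\le3$, so $M_{j_1}\ge4$ for $j_1=\lceil5/t\rceil$.

Since $M_j^2/2\le M_{j+1}\le M_j^2$, for $j\ge j_1$ we obtain
$$2^{-j_1}\log2\le2^{-j}\log M_j(t)\le2^{-j_0}\log2.$$
Apply Theorem 2, using $t=\rho^2/16$ on the left and $t=\rho^2$ on the right. □
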